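# Langevin Monte Carlo at the Shannon Limit: Optimal Randomness for Sampling beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped Langevin Monte Carlo (ULMC) methods draw fresh Gaussian vectors at every step, and recent work has aimed at lowering their number. We determine how much randomness an entire run needs. Let $\pi_0\propto e^{-U}$ on $\mathbb R^d$ satisfy a log-Sobolev inequality, with $\nabla U$ Lipschitz. By Shannon's bound, no procedure gets within $\mathcal W_2$-distance $\epsilon$ of $\pi_0$ with fewer than $R=d\log_2(\sigma\sqrt d/\epsilon)$ random bits, where $\sigma^2$ is the entropy power of $\pi_0$. This is the price of a single Gaussian vector. For $d^{-O(1)}\le\epsilon\le1$, we construct a Langevin sampler that uses $(1+o(1))R$ bits in total and $\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ gradient evaluations. Once $\epsilon$ is below an inverse polylogarithm of $d$, its excess over $R$ is $o(d)$ for every such target. We also show that estimating one smooth expectation with polynomially many gradients takes $(\frac12+o(1))\,d\log_2(d/\epsilon)$ bits, and that this many are necessary even under strong log-concavity.

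## 1 Introduction

Drawing a sample from $\pi_0(\mathrm dx)\propto e^{-U(x)}\mathrm dx$, $x\in\mathbb R^d$, $d\gg1$, is a basic step in Bayesian computation and molecular simulation. ULMC methods do this by discretizing
$$
\mathrm dX_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\gamma V_t\,\mathrm dt-\nabla U(X_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t. \tag{1.1}
$$
For strongly convex $U$ with Lipschitz gradient, accuracy $\epsilon$ in $\mathcal W_2$ takes $\widetilde{\mathcal O}(d^{1/2}\epsilon^{-1})$ exponential Euler steps [5], $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$ randomized midpoint steps [25], or $\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ deterministic exponential midpoint steps [3]. More elaborate algorithms need only $d^{o(1)}$ gradients [20], also beyond log-concavity [9].

Lyu, Wang and Yang [16] charge an integrator for its Gaussian vectors as well as its gradients. Their low-cost schemes, such as LC-REI, use two Gaussians per step in place of three, and keep their order of convergence for non-convex potentials. A run still consumes polynomially many Gaussian vectors. This leads to two questions.

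**(Q1).** *What is the least total randomness with which an efficient algorithm can sample from $\pi_0$?*

**(Q2).** *Is much less enough if only one expectation under $\pi_0$ is wanted?*

A real random variable carries unlimited randomness, so we count fair bits. Write $\mathcal H(\pi_0)=-\int\pi_0\log\pi_0$ and
$$
R(\epsilon):=d\log_2\frac{\sigma\sqrt d}{\epsilon},\qquad \sigma^2:=\frac{e^{2\mathcal H(\pi_0)/d}}{2\pi e}. \tag{1.2}
$$
At least $R(\epsilon)$ bits are needed, even by a procedure that knows $\pi_0$ and has unlimited computing power [24]. The bound is the same as for one vector with law $N(0,\sigma^2I_d)$.

The corresponding entropy bound is essentially attainable for explicitly given discrete laws [13]; see [7] for recent work on the memory this takes. Random-bit approximation of Gaussian measures and scalar SDEs is studied in [8]. For a high-dimensional target known only through $\nabla U$, the closest results we know are the following two.

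- Hamiltonian Monte Carlo needs only $\mathcal O(\log(d/\epsilon))$ Gaussian vectors for well-conditioned convex potentials [2].
- The Nisan–Zuckerman generator [19], applied to a finite-precision integrator, reduces the cost to $\mathcal O(R)$ bits. It does not reach $R$ in this way. Its seed is longer than the memory of the algorithm, and ULMC stores both a position and a velocity, to higher precision than the output.

We reach $R$ by designing a sampler whose memory, between short bursts of computation, is no larger than its output. The argument has three steps.

- First, we update one block of coordinates at a time and store the other blocks on a grid that is *coarser* than the requested accuracy.
- Second, we show that random rounding of size $\rho$ changes the law of this chain by about $\rho^2$. No Hessian regularity is needed, although the rounding can bias individual gradients at first order.
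- Finally, we convert the blocks one by one to a good lattice quantizer, and recycle a single seed throughout the run.

The main results are as follows.

- **Sampling at the Shannon limit.** A sampler with the gradient complexity of the underlying integrator, up to logarithms, uses $R(\epsilon)+o(d)$ bits for small $\epsilon$ (Theorem 5.1). It uses $(1+o(1))R(\epsilon)$ bits up to $\epsilon=1$ (Corollary 5.1). This answers (Q1).
- **The randomness cost of one expectation.** This cost is $(\frac12+o(1))\,d\log_2(d/\epsilon)$ bits (Theorems 5.2 and 5.3). At fixed accuracy, one mean is as expensive as a full sample, to leading order. This answers (Q2).
- **An obstruction at fixed accuracy.** If $\epsilon$ does not tend to zero, an excess of $o(d)$ bits is impossible even with $2^d$ queries (Theorem 5.3).

**Table 1.** Cost of one sample. SC: strong convexity. SCI: strong convexity at infinity. LSI: log-Sobolev inequality.

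| Algorithm | Target | Metric | Gradients | Randomness |
|---|---|---|---|---|
| LC-REI [16] | SCI | $\mathcal W_1$ | $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$ | 2 Gaussian vectors per step |
| Exponential midpoint [3] | SC | $\mathcal W_2$ | $\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ | 3 Gaussian vectors per step |
| Subpolynomial sampler [9] | LSI | TV | $(d/\epsilon)^{o(1)}$ | real random variables |
| **This paper** | LSI | $\mathcal W_2$ | $\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ | $(1+o(1))R$ bits in total |
| Lower bound [24] | any | $\mathcal W_2$ | unlimited | $R$ bits in total |

Section 2 describes the algorithms, and Section 3 the recycling of bits. Section 4 states the error and memory estimates, from which Section 5 derives the main results. The estimates are proved in Sections 6 and 7, and Section 8 concludes.

## 2 ULMC algorithms with finitely many bits: old and new

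### 2.1 Notation and assumptions

A measure $\mu$ satisfies $\mathrm{LSI}(\kappa)$ if $\mathrm{KL}(\mu'|\mu)\le\frac\kappa2\int|\nabla\log\frac{\mathrm d\mu'}{\mathrm d\mu}|^2\mathrm d\mu'$ for all $\mu'$.

**Assumption 2.1.** The gradient $\nabla U$ is $L$-Lipschitz, $\pi_0$ satisfies $\mathrm{LSI}(\kappa)$, and $\int|x|^2\mathrm d\pi_0\le Md$. The constants $L,\kappa,M$ are known and independent of $d$.

This covers the non-convex setting of [16], since strong convexity at infinity gives a dimension-free LSI [6]. Smoothness bounds the density of $\pi_0$ by $(L/2\pi)^{d/2}$. Hence $1/(eL)\le\sigma^2\le M$ and $R(\epsilon)=d\log_2(\sqrt d/\epsilon)+\mathcal O(d)$.

Fix $A>0$ and let $d^{-A}\le\epsilon\le1$. We also fix a small $\beta\in(0,1)$. Constants $c,C$ may depend on $L,\kappa,M,A,\beta$, while numbered constants $C_1,C_2,\dots$ depend only on $L,\kappa,M$. In the upper bounds $d$ is sufficiently large. A quantity is *negligible* if it is $\mathcal O(d^{-j})$ for every $j$. We write $\mathcal L(\cdot)$ for a law, $\mathcal N$ for the standard Gaussian measure, and $\lfloor\cdot\rceil$ for coordinatewise rounding to the nearest integer. Algorithms use real arithmetic, and fair bits are their only source of randomness.

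We use the following standard facts [1]. If $\mu$ satisfies $\mathrm{LSI}(\kappa)$, then
$$
\mathcal W_2^2(\mu',\mu)\le2\kappa\,\mathrm{KL}(\mu'|\mu),\qquad \log\mathbb E_\mu e^{f-\mathbb E_\mu f}\le\tfrac\kappa2\mathrm{Lip}(f)^2. \tag{2.1}
$$
A $\frac12$-strongly convex potential on $\mathbb R^m$ gives $\mathrm{LSI}(2)$ and mean squared distance at most $2m$ from its minimizer.

Let $D_2(\mu'|\mu)=\log\int(\mathrm d\mu'/\mathrm d\mu)^2\mathrm d\mu$. Under $\mathrm{LSI}(\kappa)$ one has [4, proof of Theorem 3]
$$
D_2(\mu'*\mathcal N\,|\,\mu*\mathcal N)\le(1+1/\kappa)^{-1/2}D_2(\mu'|\mu). \tag{2.2}
$$
Finally, for arbitrary probability measures,
$$
\mathbb E_{\mu'}f\le\mathrm{KL}(\mu'|\mu)+\log\mathbb E_\mu e^f,\qquad \mathrm{KL}(\mu'|\mu'')\le2\,\mathrm{KL}(\mu'|\mu)+D_2(\mu|\mu''). \tag{2.3}
$$
The second inequality follows from the first with $f=\log(\mathrm d\mu/\mathrm d\mu'')$.

### 2.2 Existing ULMC algorithms

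Our construction calls an integrator only on well-conditioned convex problems.

**Condition 2.1 (Base sampler).** There are $\Gamma$, with $\log d\le\Gamma\le d^{o(1)}$, and a procedure with the following property. Let $m\le d$ and $\eta\in[d^{-2A-1},1]$. Let $G:\mathbb R^m\to\mathbb R$ be $\frac12$-strongly convex with $2$-Lipschitz gradient. Given a point at which $|\nabla G|\le d$, the procedure reads at most $m\Gamma$ bits and evaluates $\nabla G$ at most $Q(\eta)$ times. Its output law is within $\mathcal W_2$-distance $\eta$ of $\mu_G\propto e^{-G}$.

Take $\gamma=2\sqrt2$ and $\psi(t)=(1-e^{-\gamma t})/\gamma$, and consider the step
$$
\begin{aligned}
X^\circ&=X+\psi(\tau h)V+\ell\Big(-\tfrac{\tau h-\psi(\tau h)}{\gamma}\nabla G(X)+\sqrt{2\gamma}\textstyle\int_0^{\tau h}\psi(\tau h-s)\,\mathrm dB_s\Big),\\
X'&=X+\psi(h)V-h\,\psi(h-\tau h)\nabla G(X^\circ)+\sqrt{2\gamma}\textstyle\int_0^h\psi(h-s)\,\mathrm dB_s,\\
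V'&=e^{-\gamma h}V-he^{-\gamma(h-\tau h)}\nabla G(X^\circ)+\sqrt{2\gamma}\textstyle\int_0^he^{-\gamma(h-s)}\,\mathrm dB_s.
\end{aligned}
$$
The choice $\ell=0$, $\tau\sim\mathcal U(0,1)$ is LC-REI. The choice $\ell=1$, $\tau=\frac12$ is the exponential midpoint method. Start either scheme at the minimizer of $G$ with a standard Gaussian velocity. For $h\le c$, it satisfies
$$
\mathcal W_2(\mathcal L(X_J),\mu_G)\le C\sqrt m\,(h^p+e^{-cJh}), \tag{2.4}
$$
with $p=\frac32$ [16, Theorem 5.1] and $p=2$ [3, Theorem 4.1], respectively. The latter result is stated for $G\in C^2$ and extends to Lipschitz gradients by mollification.

**Lemma 2.1.** Both schemes yield base samplers with $\Gamma=C\log^2d$ and $Q(\eta)=C(\sqrt d/\eta)^{1/p}\log d$.

**Proof.** Take $h=c(\eta/\sqrt d)^{1/p}$ and $J=\lceil Ch^{-1}\log d\rceil$, so that (2.4) is at most $\eta/3$. Put the origin at the minimizer. Write a step as $Z\mapsto F(Z,\xi,\tau)$, where $Z=(X,V)$ and $\xi$ is standard Gaussian in $\mathbb R^{3m}$. The formulas give $F(0,0,\tau)=0$ and
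$$
|F(Z,\xi,\tau)-F(Z',\xi',\tau')|\le(1+Ch)|Z-Z'|+C|\xi-\xi'|+C|Z|\,|\tau-\tau'|.
$$
Since $J$ and $e^{CJh}$ are at most $d^C$, all iterates have $L^4$-norm at most $d^C$.

Let $P$ be a large multiple of $\log d$. Find the minimizer to accuracy $2^{-P}$ by gradient descent. Replace each scalar random variable by its mean on one of $2^P$ equiprobable quantile intervals. This uses $P$ bits and costs at most $C2^{-P/3}$ in $L^2$. Round every state to a grid of mesh $2^{-P}$, and project it onto a cube of radius $2^P$ around the computed minimizer.

The projection is $1$-Lipschitz and moves an exact iterate by at most $d^C2^{-P}$ in $L^2$. The total perturbation is therefore at most $d^C2^{-P/3}\le\eta/3$.

We now have a program with $J+1$ steps, $2^S$ states and $b$ bits per step, where $S,b=\mathcal O(mP)$. Nisan's generator [18] reproduces the law of the final state of any such program, within total variation $\iota$, from $\mathcal O((S+b+\log(J/\iota))\log J)$ bits. With $\iota=2^{-10P}$ this is $\mathcal O(m\log^2d)$ bits. The additional $\mathcal W_2$-error is at most $2^{P+1}\sqrt{m\iota}\le\eta/3$. ∎

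### 2.3 The new algorithm

**Parameters and rescaling.** Set
$$
K=\lceil\Gamma\log d\rceil,\qquad\theta=K^{-6},\qquad T=K^2,\qquad N=K^7.
$$
Thus $K=d^{o(1)}$, and $e^{-cK}$ is negligible. We work with $W(x)=U(\sqrt{\theta/L}\,x)$, the probability density $\nu\propto e^{-W}$, and the rescaled accuracy $\bar\epsilon=\sqrt LK^3\epsilon$. The quantity (1.2) is invariant under this rescaling. The measure $\nu$ satisfies $\mathrm{LSI}(L\kappa/\theta)$, and
$$
\mathrm{Lip}(\nabla W)\le\theta,\qquad\mathbb E_\nu|X|^2\le LMd/\theta,\qquad|\nabla W(0)|\le\sqrt{LM\theta d}. \tag{2.5}
$$
The last bound follows from $\mathbb E_\nu\nabla W=0$.

The algorithm has two modes. In *sampling mode* we require $\epsilon\le K^{-16}$ and put $\rho_*=K^8\epsilon$. In *integration mode* we put $\rho_*=\sqrt\epsilon$. In both modes $\epsilon\le\rho_*\le\sqrt\epsilon$. Define
$$
\delta=1/\lceil\sqrt d/\rho_*\rceil,\qquad\rho=\delta\sqrt d\in[\rho_*/2,\rho_*],\qquad\eta=K^{-5}\epsilon^2/\rho_*. \tag{2.6}
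$$

**Two roundings.** The *random rounding* of a vector $a$ is $[a]_\omega=\delta\lfloor a/\delta+\omega\rfloor$, where $\omega$ has independent $\mathcal U[0,1)$ coordinates. The coordinates of $[a]_\omega-a$ are independent and centered, and each lies in an interval of length $\delta$.

Rogers [23] constructed lattice coverings of $\mathbb R^k$ by balls with density $e^{o(k)}$. Hence for some $k=k(\beta)$ there is a lattice $\Lambda_0\subset\mathbb R^k$ with covering radius $\sqrt k$ and covolume $v_0^k$, where $e^{-\beta}\le v_0/\sqrt{2\pi e}\le1$.

We may assume that $kK$ divides $d$. Indeed, appending fewer than $kK$ independent $N(0,1/L)$ coordinates changes $R(\epsilon)$ by $d^{o(1)}$. Let $P_\Lambda$ be the nearest-point map of $\Lambda=(e^{-\beta}\bar\epsilon/\sqrt d)\,\Lambda_0^{d/k}$. It acts separately on groups of $k$ coordinates, and
$$
|P_\Lambda x-x|\le e^{-\beta}\bar\epsilon,\qquad\mathrm{covol}(\Lambda)=v^d,\quad v:=v_0e^{-\beta}\bar\epsilon/\sqrt d. \tag{2.7}
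$$

**Conditional laws.** We use an integer-valued variant of the proximal sampler [15]. Let $X\sim\nu$ and $\xi\sim\mathcal N$ be independent, and let $\nu^Y$ be the law of $Y=\lfloor X+\xi\rceil$. Given $Y=y$, the law of $X$ is
$$
\nu_y(x)\propto\exp\Big(-W(x)-\sum_{j=1}^d\phi(x^{(j)}-y^{(j)})\Big),\qquad e^{-\phi(t)}=\int_{-1/2}^{1/2}\frac{e^{-(s-t)^2/2}}{\sqrt{2\pi}}\,\mathrm ds,
$$
where $x^{(j)}$ is the $j$-th coordinate. The function $\phi$ is even, and $1-\phi''$ is the variance of a law on $[-\frac12,\frac12]$. Thus $\frac34\le\phi''\le1$. The potential of $\nu_y$ is therefore $\frac12$-strongly convex with $2$-Lipschitz gradient.

Split $x=(x_1,\dots,x_K)$ into blocks of size $m=d/K$. Let $q_i(\cdot|x)$ be the conditional law of block $i$ under $\nu_y$, given the other blocks $x_{-i}$. It depends only on $y_i$ and $x_{-i}$.

Put $r_0=C_1\sqrt d/\theta$, with $C_1$ chosen in Section 7.1, and $C_2=2C_1+5$. A *block draw* runs the base sampler for $q_i(\cdot|x)$ from $y_i$ with accuracy $\eta/2$. It then projects the result onto the ball of radius $C_2\sqrt d$ around $y_i$.

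**Routine $\mathrm{Gibbs}(y)$.** Start from $x=y\in\delta\mathbb Z^d$. For $t=1,\dots,T$, let $i=i(t)$ cycle through the blocks. Make a block draw $\hat\zeta_t$ and set $x_i=[\hat\zeta_t]_{\omega_t}$. The last $K$ draws form the *emitted vector*. Each emitted block is passed to the caller at once and then forgotten.

**The algorithm.** Start from $y=0$.

1. Repeat the following $N$ times. Run $\mathrm{Gibbs}(y)$, and convert each emitted block $\hat\zeta$ to $y_i'=\lfloor\hat\zeta+\xi\rceil$ with fresh Gaussian noise $\xi$. Then set $y=y'$. If $|y|>r_0$, stop and return $0$.
2. Run $\mathrm{Gibbs}(y)$ once more.
   - In integration mode, apply a fresh random rounding to each emitted block, and output the result.
   - In sampling mode, make one further pass $i=1,\dots,K$. Make a block draw $\hat\zeta$, set $x_i=P_\Lambda\hat\zeta$, and erase $y_i$. At the end, output $\Pi x$.

Here $\Pi$ is the projection onto the centered ball of radius $r_1=C_3\sqrt{d/\theta}$. By (2.1) and (2.5), we can choose $C_3$ so that $\nu(|x|>r_1)\le e^{-d}$. The output is finally multiplied by $\sqrt{\theta/L}$.

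**Supply of bits.** Each coordinate of $\omega$ or $\xi$ is generated by applying its quantile function to a uniform point of $\{(j+\frac12)2^{-P}:0\le j<2^P\}$, where $P=\lceil C\log d\rceil$. Gaussian coordinates are then bounded by $C\sqrt{\log d}$. These variables enter only through rounded values, and the law of each rounded coordinate changes by at most $C\sqrt P\,2^{-P}$ in total variation. We choose $P$ so that the change over the whole run is at most $\iota:=d^{-2A-3}$.

The run consists of at most $2K^9$ block updates. Each reads at most
$$
b=\lceil m\Gamma\rceil+2mP\le Cd/\log d \tag{2.8}
$$
bits. We call it the *fresh-bit run* when all these bits are independent. The actual algorithm obtains them from the generator of the next section.

## 3 A general framework for recycling random bits

Consider a program $s_t=\Phi_t(s_{t-1},\mathsf r_t)$, $t\le\mathsf T$. The initial state is fixed, the maps $\Phi_t$ are deterministic, and $\mathsf r_t\in\{0,1\}^b$.

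**Condition 3.1 (Few typical states).** There are sets $\mathcal S_t$ with $|\mathcal S_t|\le2^S$ such that, for independent uniform inputs, $\mathbb P(s_t\in\mathcal S_t\text{ for all }t)\ge1-p_0$.

By [10], for $n_0\ge2b$ there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^{n_0}\times\{0,1\}^a\to\{0,1\}^b$, with $a=\mathcal O(\log(n_0/\iota))$, having the following property. Suppose $\mathsf u$ takes no value with probability above $2^{-2b}$, and $\mathsf v$ is independent and uniform. Then $\mathrm{Ext}(\mathsf u,\mathsf v)$ is within total variation $\iota$ of uniform.

The next result is the argument of Nisan and Zuckerman [19], with typical states counted in place of all states. Raz and Reingold [22] make a related use of state probabilities.

**Theorem 3.1.** Assume Condition 3.1 and $n_0\ge S+2b+\log_2(2/\iota)$. Feed the program with $\mathsf r_t=\mathrm{Ext}(\mathsf u,\mathsf v_t)$, where $\mathsf u,\mathsf v_1,\dots,\mathsf v_{\mathsf T}$ are independent and uniform. This uses $n_0+\mathsf Ta$ bits and changes the law of $s_{\mathsf T}$ by at most $p_0+2\mathsf T\iota$ in total variation.

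**Proof.** Modify the program so that it enters an absorbing state when it leaves $\mathcal S_t$. It then has at most $2^{S+1}$ states at each time. Run it with the generated inputs.

The states at time $t-1$ of probability below $\iota2^{-S-1}$ have total probability at most $\iota$. Conditional on any other state, each value of $\mathsf u$ has probability at most $2^{-n_0+S+1}/\iota\le2^{-2b}$, and $\mathsf v_t$ is still independent and uniform. So $\mathsf r_t$ is conditionally within $\iota$ of uniform.

By induction, the final laws of the modified program under generated and under independent inputs differ by at most $2\mathsf T\iota$. Couple these final states maximally. When they agree and are not absorbed, the original programs also agree. ∎

The generator does not need to know the sets $\mathcal S_t$. Our sampler therefore never has to estimate $\mathcal H(\pi_0)$.

## 4 Error estimates and memory bounds

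By construction, every stored vector satisfies $|x_i-y_i|\le(C_2+1)\sqrt d$ for all $i$, and $|y|\le r_0$. By (2.5), the potential of $q_i(\cdot|x)$ then has gradient at most $(C_1+1)\sqrt d$ at $y_i$. Its minimizer lies within $2(C_1+1)\sqrt d$ of $y_i$. By (2.1), the projection in a block draw moves $q_i(\cdot|x)$ negligibly in $\mathcal W_2$. Hence every block draw satisfies, conditionally on the past,
$$
\mathcal W_2\big(\mathcal L(\hat\zeta),q_i(\cdot|x)\big)\le\eta. \tag{4.1}
$$

For the error analysis we use an *ideal run*. It uses independent bits in the base sampler, and exact variables $\omega,\xi$. It never stops early: whenever $|y|>r_0$, an exact draw from $\nu_y$ replaces the vector of block draws. Let $\mathcal E$ be the event that this ever happens.

Let $\hat Z$ be the vector of unrounded draws from which the output is formed. In sampling mode it consists of the draws of the further pass. In integration mode it is the last emitted vector.

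**Proposition 4.1 (Rounding acts at second order).** If $|y|\le r_0$, the vector emitted by $\mathrm{Gibbs}(y)$ in the ideal run has law within $\mathcal W_2$-distance $w:=CK^{-4}\epsilon$ of $\nu_y$.

The stored vector is rounded at scale $\rho$, which can be as large as $\sqrt\epsilon$. A direct coupling would only give an error linear in $\rho$.

**Proposition 4.2 (Error of the ideal run).** In both modes,
$$
\mathcal W_2(\mathcal L(\hat Z),\nu)\le\frac{C\bar\epsilon}{\sqrt K},\qquad\mathbb P(\mathcal E)\le\frac{C\epsilon^2}{Kd}.
$$

**Proposition 4.3 (Number of typical states).** The fresh-bit run, observed between block updates, satisfies Condition 3.1 with $p_0\le C\epsilon^2/(Kd)$ and
$$
S=R(\epsilon)+C_5\beta d\ \ \text{in sampling mode},\qquad S=d\log_2(K^{15/2}/\delta)\ \ \text{in integration mode}.
$$

## 5 Main results: optimal randomness beyond log-concavity

### 5.1 Sampling in Wasserstein distance

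We first recall the classical lower bound.

**Proposition 5.1 (Shannon [24]).** If $Z$ is a function of $n$ bits and $\mathcal W_2(\mathcal L(Z),\pi_0)\le\epsilon$, then $n\ge R(\epsilon)$.

**Proof.** Couple $X\sim\pi_0$ optimally with $Z$. Gaussians maximize entropy for a given second moment, so
$$
n\log2\ge I(X;Z)\ge\mathcal H(\pi_0)-\mathcal H(\mathcal L(X-Z))\ge\mathcal H(\pi_0)-\tfrac d2\log(2\pi e\epsilon^2/d).\qquad∎
$$

**Theorem 5.1 (Sampling at the Shannon limit).** Let Assumption 2.1 and Condition 2.1 hold, and fix $\alpha>0$. For all sufficiently large $d$, all $\epsilon\in[d^{-A},K^{-16}]$, and every budget
$$
n\ge R(\epsilon)+\alpha d,
$$
the algorithm in sampling mode returns a point $Z$ with $\mathcal W_2(\mathcal L(Z),\pi_0)\le\epsilon$. On every run it reads at most $n$ bits and makes at most $2K^9Q(K^{-13}\epsilon/2)$ gradient evaluations.

**Proof.** Choose $\beta$ with $C_5\beta\le\alpha/2$. We may assume $n\le d^2$ by ignoring surplus bits. Take $n_0=n-\mathsf Ta$, where $\mathsf T\le2K^9$ and $a=\mathcal O(\log d)$. By (2.8),
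$$
\mathsf Ta+2b+\log_2(2/\iota)=o(d).
$$
Proposition 4.3 therefore allows us to apply Theorem 3.1. The actual and ideal outputs differ in total variation by at most
$$
\mathbb P(\mathcal E)+\iota+p_0+2\mathsf T\iota\le\frac{C\epsilon^2}{Kd}. \tag{5.1}
$$
Both lie in the ball of radius $r_1$. Their $\mathcal W_2$-distance is thus at most $Cr_1\epsilon/\sqrt{Kd}\le C\bar\epsilon/\sqrt K$.

The ideal output is $\Pi P_\Lambda\hat Z$. The map $\Pi$ is $1$-Lipschitz and moves $\nu$ negligibly. By (2.7) and Proposition 4.2, the actual output is within
$$
e^{-\beta}\bar\epsilon+C\bar\epsilon/\sqrt K\le\bar\epsilon
$$
of $\nu$. Undoing the rescaling gives the error bound. Each block update calls the base sampler once, with accuracy $\eta/2=K^{-13}\epsilon/2$, which gives the gradient count. ∎

**Corollary 5.1.** Under Assumption 2.1, for every $\epsilon\in[d^{-A},1]$, accuracy $\epsilon$ in $\mathcal W_2$ is attained with $\widetilde{\mathcal O}(d^{1/4}\epsilon^{-1/2})$ gradient evaluations, polynomially many other operations, and
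$$
R(\epsilon)+\mathcal O(d\log\log d)=(1+o(1))R(\epsilon)
$$
random bits. If $\epsilon\le(\log d)^{-49}$, then $R(\epsilon)+\alpha d$ bits suffice for every fixed $\alpha>0$ and large $d$. With LC-REI as the base sampler, the same holds with $\widetilde{\mathcal O}(d^{1/3}\epsilon^{-2/3})$ gradient evaluations.

**Proof.** Lemma 2.1 gives $K=\mathcal O(\log^3d)$. Apply Theorem 5.1 at accuracy $\min(\epsilon,K^{-16})$. This increases $R$ by at most $16d\log_2K$. ∎

### 5.2 Estimating an expectation

**Theorem 5.2 (Upper bound for expectations).** Let Assumption 2.1 hold and $\epsilon\in[d^{-A},1]$. Let $f$ and $\nabla f$ be $1$-Lipschitz. Then $\int f\,\mathrm d\pi_0$ can be estimated within $\epsilon$, with probability at least $\frac34$, from $d^{\mathcal O(1)}$ evaluations of $\nabla U$ and $f$ and
$$
\tfrac d2\log_2(d/\epsilon)+\mathcal O(d\log\log d)
$$
random bits.

**Proof.** Use integration mode and Lemma 2.1. By Proposition 4.3, Theorem 3.1 applies with any even $n\le d^2$ that is at least $\frac d2\log_2(d/\epsilon)+8d\log_2K$. We bound the bias in the original units.

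By Proposition 4.2, replacing $\pi_0$ by the law of $\hat Z$ costs at most $C\epsilon/\sqrt K$. Given $\hat Z$, the final rounding error is centered and has squared norm at most $\theta\rho^2/L$. By Taylor's formula it costs at most $C\theta\epsilon$. Returning $0$ on $\mathcal E$ costs at most $C\sqrt{d\,\mathbb P(\mathcal E)}\le C\epsilon/\sqrt K$, by Cauchy–Schwarz.

After this change, all outputs have norm at most $CK^3\sqrt d$. By (5.1), passing to the generated bits costs $o(\epsilon)$. The bias is thus at most $\epsilon/4$.

It remains to reduce the variance without further bits. Take an explicit constant-degree expander on $\{0,1\}^n$ whose nontrivial normalized eigenvalues have modulus at most an absolute constant $\lambda<1$ [12]. Choose one uniform vertex. Average $f(\text{output})$ over the seeds at the ends of all walks of length $j$ from it. The mean is unchanged, and the standard deviation is at most $\lambda^jd$. For some $j=\mathcal O(\log d)$ this is at most $\epsilon/4$. Chebyshev's inequality completes the proof. ∎

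### 5.3 Lower bounds for algorithms with few queries

Let $\mathcal C$ be the class of $\frac12$-strongly convex potentials with $\frac32$-Lipschitz gradient and minimizer $0$. These satisfy Assumption 2.1. Consider any algorithm that reads at most $n$ bits and makes at most $Q\ge1$ queries to $(U,\nabla U)$.

**Theorem 5.3 (Lower bounds).**

1. Let $\epsilon\le1/200$. Suppose that for every $U\in\mathcal C$ the algorithm estimates $\int x^{(1)}\mathrm d\pi_0$ within $\epsilon$ with probability above $\frac12$. Then
$$
n+\log_2Q\ge\frac d2\log_2\frac d{544\,\epsilon}-5.
$$
2. Let $\epsilon\le1$, $d\ge5$ and $Q\le2^d$. Suppose that the algorithm has $\mathcal W_2$-error at most $\epsilon$ for every $U\in\mathcal C$ with $|\mathcal H(\pi_0)-\mathcal H(\mathcal N)|\le\sqrt d$. Then, for an absolute $c>0$,
$$
n\ge d\log_2(\sqrt d/\epsilon)+c\epsilon^2d-2\sqrt d.
$$

Part 1 matches Theorem 5.2 to leading order. For the targets in part 2, $R(\epsilon)=d\log_2(\sqrt d/\epsilon)+\mathcal O(\sqrt d)$. So the conclusion of Theorem 5.1 cannot hold at fixed $\epsilon$.

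**Proof.** We construct a perturbation that no run can see, as in the fooling-function method [11]. Let $S$ be the set of points queried on $U_0=|x|^2/2$, over all seeds. Then $|S|\le2^nQ$. Suppose that $r\in(0,1]$ satisfies
$$
2^nQ\,(er^2/d)^{d/2}\le1/20. \tag{5.2}
$$
A ball of radius $r$ has Gaussian measure at most $(er^2/d)^{d/2}$. The $r$-neighborhood of $S$ therefore has Gaussian measure at most $1/20$.

Put $S'=S\cup\{x^{(1)}\ge0\}$. Following Lasry and Lions [14], define
$$
g(z)=\tfrac18\min\{\mathrm{dist}(z,S'),r\}^2,\qquad u(x)=\sup_z\big\{g(z)-\tfrac14|x-z|^2\big\}.
$$
The function $u+|x|^2/4$ is convex. The function $g-|z|^2/8$ is concave, and
$$
u(x)-\tfrac14|x|^2=\sup_z\big\{g(z)-\tfrac18|z|^2-\tfrac18|z-2x|^2\big\}.
$$
This is a partial supremum of a jointly concave function, so it is concave. Hence $\nabla u$ exists and is $\frac12$-Lipschitz.

Moreover, $g\le u\le r^2/8$. If $x\in S'$, then $g(z)\le|x-z|^2/8$, so $u(x)=0$ and $\nabla u(x)=0$. Thus $U_1=U_0+u$ belongs to $\mathcal C$, and every seed gives the same run on $U_0$ and $U_1$.

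Let $\pi_1\propto e^{-U_1}$. Since $\int e^{-u}\mathrm d\mathcal N\le1$ and $\mathcal N(x^{(1)}\le-1)\ge0.15$,
$$
\int x^{(1)}\mathrm d\pi_1\ge\int_{x^{(1)}<0}|x^{(1)}|(1-e^{-u})\,\mathrm d\mathcal N\ge\frac{1-e^{-r^2/8}}{10}\ge\frac{r^2}{90}. \tag{5.3}
$$

For part 1, take $r^2=200\epsilon$. If (5.2) held, the two means would differ by more than $2\epsilon$, although some seed succeeds on both potentials. So (5.2) fails, which gives the claim.

For part 2, we may assume $n\le d\log_2(\sqrt d/\epsilon)+d$. Then (5.2) holds with $r=\epsilon/14$. We have $|\log(\mathrm d\pi_1/\mathrm d\mathcal N)|\le\frac18$ and $\mathrm{Var}_{\mathcal N}|x|^2=2d$. By Cauchy–Schwarz,
$$
|\mathcal H(\pi_1)-\mathcal H(\mathcal N)|\le\mathrm{KL}(\pi_1|\mathcal N)+\tfrac12\big|\mathbb E_{\pi_1}|x|^2-d\big|\le\sqrt d.
$$
So the common output law is within $\epsilon$ of both targets. By (5.3), its mean is at distance at least $c\epsilon^2$ from the mean of one of them. Translating the output to match that mean lowers the squared $\mathcal W_2$-error to at most $\epsilon^2-c^2\epsilon^4$. Apply Proposition 5.1 to the translated output. ∎

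## 6 Proof of Proposition 4.1: rounding acts at second order

A centered perturbation is known to affect a Gaussian convolution only at second order; see, for example, [21]. Here the rounding errors pass through a nonlinear gradient and are reused in several updates. We handle both difficulties by averaging the likelihood ratio of the whole path.

Fix $y$. For a block $i$, let $s(\zeta,x)\in\mathbb R^d$ be zero in block $i$, and let its other blocks be
$$
-\nabla_{-i}W(\zeta,x_{-i})+\int\nabla_{-i}W(\zeta',x_{-i})\,q_i(\mathrm d\zeta'|x).
$$

**Lemma 6.1.** For all $x,u\in\mathbb R^d$, $\zeta\in\mathbb R^m$ and $0\le\lambda\le1/(8\theta^2)$,
$$
\mathrm{KL}\big(q_i(\cdot|x+u)\,\big|\,q_i(\cdot|x)\big)\le\theta^2|u|^2,\qquad\mathcal W_2\big(q_i(\cdot|x+u),q_i(\cdot|x)\big)\le2\theta|u|, \tag{6.1}
$$
$$
\Big|\log\frac{q_i(\zeta|x+u)}{q_i(\zeta|x)}-\langle s(\zeta,x),u\rangle\Big|\le2\theta|u|^2, \tag{6.2}
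$$
$$
\int e^{\lambda|s(\zeta,x)|^2}q_i(\mathrm d\zeta|x)\le e^{4\lambda\theta^2d}. \tag{6.3}
$$

**Proof.** The gradients of the two log-densities differ by at most $\theta|u|$. So (6.1) follows from $\mathrm{LSI}(2)$ and (2.1).

The function $\zeta\mapsto\langle s,u\rangle$ is centered and $\theta|u|$-Lipschitz. By Jensen's inequality and (2.1),
$$
1\le\int e^{\langle s,u\rangle}\,q_i(\mathrm d\zeta|x)\le e^{\theta^2|u|^2}. \tag{6.4}
$$
The first-order Taylor remainder of $W$ is at most $\theta|u|^2/2$. Insert this expansion into both the density and its normalizing constant. By (6.4), the left side of (6.2) is at most $(\theta+\theta^2)|u|^2$.

Finally, apply (6.4) with $u=\sqrt{2\lambda}\,\xi$ and average over $\xi\sim\mathcal N$. The left side of (6.3) is then at most $(1-4\lambda\theta^2)^{-d/2}\le e^{4\lambda\theta^2d}$. ∎

**Proof of Proposition 4.1.** Let $\hat x^t$ be the stored vector after step $t$. By (4.1), we can couple each $\hat\zeta_t$ with an exact draw $\zeta_t\sim q_{i(t)}(\cdot|\hat x^{t-1})$, conditionally on the past, so that $\mathbb E|\hat\zeta_t-\zeta_t|^2\le\eta^2$. The variable $\omega_t$ is independent of both draws and of the past.

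Starting from $z^0=x^0=y$, define $z^t$ by replacing block $i(t)$ with $\zeta_t$. Define $x^t$ by replacing it with $[\zeta_t]_{\omega_t}$. The emitted vector is within $\sqrt K\eta\le K^{-4}\epsilon$ of $z^T$ in $L^2$, so it suffices to study $z^T$.

We compare three laws of $(\zeta_t,\omega_t)_{t\le T}$, in each of which $\omega_t$ is a fresh uniform variable.

- $\mathsf P_1$ is the law just constructed.
- Under $\mathsf P_2$, $\zeta_t$ is drawn from $q_{i(t)}(\cdot|x^{t-1})$.
- Under $\mathsf P_3$, $\zeta_t$ is drawn from $q_{i(t)}(\cdot|z^{t-1})$. This is the exact Gibbs sampler.

Write $\mathsf P_j^\zeta$ for the marginal law of $(\zeta_t)_{t\le T}$.

*Step 1: the error of the base sampler.* For scalars $a,a'$, the number $|[a]_\omega-[a']_\omega|/\delta$ takes two consecutive integer values and has mean $|a-a'|/\delta$. Its variance is at most its mean. For $a,a'\in\mathbb R^m$, this gives
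$$
\mathbb E|[a]_\omega-[a']_\omega|^2\le|a-a'|^2+\rho|a-a'|.
$$
By (2.6), $\mathbb E|\hat x^t-x^t|^2\le K(\eta^2+\rho\eta)\le2K^{-4}\epsilon^2$. The chain rule, convexity of relative entropy, and (6.1) yield
$$
\mathrm{KL}(\mathsf P_1|\mathsf P_2)\le2T\theta^2K^{-4}\epsilon^2\le K^{-8}\epsilon^2. \tag{6.5}
$$

*Step 2: averaging over the roundings.* Put $u^t=x^t-z^t$, so that $|u^t|\le\rho$. The likelihood ratio of the $\zeta$-paths is
$$
F:=\frac{\mathrm d\mathsf P_2^\zeta}{\mathrm d\mathsf P_3^\zeta}=\mathbb E_\omega\prod_{t=1}^T\frac{q_{i(t)}(\zeta_t|z^{t-1}+u^{t-1})}{q_{i(t)}(\zeta_t|z^{t-1})}.
$$
In this expectation the path $(\zeta_t)$ is fixed and the $\omega_t$ are independent and uniform. The errors $\mathsf e_t=[\zeta_t]_{\omega_t}-\zeta_t$ therefore have independent centered coordinates.

Let $s_t=s(\zeta_t,z^{t-1})$, which does not depend on $\omega$. Each error is stored for at most $K$ steps, so
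$$
\sum_t\langle s_t,u^{t-1}\rangle=\sum_t\langle\bar s_t,\mathsf e_t\rangle,\qquad\bar s_t:=\sum_{t<t'\le\min(t+K,T)}(s_{t'})_{i(t)}.
$$
Cauchy–Schwarz gives $\sum_t|\bar s_t|^2\le K\sum_t|s_t|^2$. By Jensen's inequality and Hoeffding's lemma,
$$
1\le\mathbb E_\omega\exp\sum_t\langle\bar s_t,\mathsf e_t\rangle\le\exp\Big(\frac{\delta^2K}8\sum_t|s_t|^2\Big).
$$
Together with (6.2), this proves
$$
|\log F|\le\Xi:=2T\theta\rho^2+\frac{\delta^2K}8\sum_t|s_t|^2.
$$

Set $\Delta=3T\theta\rho^2\le3K^{-4}\epsilon$. Apply (6.3) successively, with $\lambda=\delta^2K/(8\Delta)=K/(24T\theta d)$. We obtain
$$
\mathbb E_{\mathsf P_3}e^{\Xi/\Delta}\le\exp\big(\tfrac23+\tfrac16K\theta\big)\le e.
$$
Since $\Delta\le\frac14$ and $t^2e^{t/2}\le16e^{-2}e^t$ for $t\ge0$,
$$
D_2(\mathsf P_2^\zeta|\mathsf P_3^\zeta)\le\mathbb E_{\mathsf P_3}(F-1)^2\le\mathbb E_{\mathsf P_3}\big[\Xi^2e^{2\Xi}\big]\le6\Delta^2.
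$$
Combining this with (6.5) through (2.3), we find
$$
\mathcal K:=\mathrm{KL}(\mathsf P_1^\zeta|\mathsf P_3^\zeta)\le CK^{-8}\epsilon^2. \tag{6.6}
$$

*Step 3: from path entropy to Wasserstein distance.* We use a stepwise coupling in the manner of Marton [17]. Let $\tilde z^t$ be the exact Gibbs sampler started from $\nu_y$, with draws $\tilde\zeta_t$. Then $\tilde z^t\sim\nu_y$ for all $t$.

Generate $(\zeta_t)$ with law $\mathsf P_1^\zeta$, and at each step couple the conditional laws of $\zeta_t$ and $\tilde\zeta_t$ optimally. Let $\mathcal K=\sum_t\mathcal K_t$ be the chain-rule decomposition of (6.6). By (2.1) and (6.1),
$$
\mathbb E|\zeta_t-\tilde\zeta_t|^2\le8\mathcal K_t+8\theta^2\,\mathbb E|z^{t-1}-\tilde z^{t-1}|^2.
$$
Put $E_j=\mathbb E|z^{jK}-\tilde z^{jK}|^2$. Summing over the $j$-th pass gives
$$
E_j\le8\mathcal K+8K\theta^2(E_{j-1}+E_j).
$$
Hence $E_j\le12\mathcal K+E_{j-1}/2$. Strong convexity and $|\nabla W(y)|\le C\sqrt d$ give $E_0\le Cd$. After $K$ passes,
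$$
\mathcal W_2^2(\mathcal L(z^T),\nu_y)\le24\mathcal K+C2^{-K}d\le CK^{-8}\epsilon^2.\qquad∎
$$

## 7 Proofs of Propositions 4.2 and 4.3: global error and memory

### 7.1 Proof of Proposition 4.2

*The exact chain.* Start from $Y_0=0$, draw $X_j\sim\nu_{Y_j}$, and set $Y_{j+1}=\lfloor X_j+\xi_j\rceil$. This chain preserves $\nu^Y$. By Jensen's inequality and (2.5),
$$
-\log\nu^Y(\{0\})\le d\,\phi(0)+\tfrac12\mathbb E_\nu|X|^2\le Cd/\theta.
$$
Thus $\mathcal L(Y_j)\le e^{Cd/\theta}\nu^Y$ for all $j$. Data processing and (2.2) give
$$
D_2(\mathcal L(Y_N)|\nu^Y)\le Ce^{-cN\theta}d/\theta,
$$
which is negligible because $N\theta=K$.

Since $|Y|\le|X|+|\xi|+\sqrt d$, (2.1) gives $\nu^Y(|y|>r_0)\le e^{-cC_1^2d/\theta}$ for large $C_1$. The constants $c,C$ in this paragraph and the previous one depend only on $L,\kappa,M$. We fix $C_1$ so large that the exact chain leaves the ball of radius $r_0$ by time $N$ with probability at most $e^{-d}$.

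*The ideal run.* Let $(\hat Y_j)$ be its successive values of $y$. For any laws $\mu,\mu'$,
$$
\mathrm{KL}(\mu*\mathcal N|\mu'*\mathcal N)\le\tfrac12\mathcal W_2^2(\mu,\mu').
$$
By Proposition 4.1 and the chain rule, the relative entropy of $(\hat Y_j)_{j\le N}$ with respect to $(Y_j)_{j\le N}$ is at most $Nw^2/2\le C\epsilon^2/K$.

Apply the first inequality of (2.3) to $d/2$ times the indicator of leaving the ball. This gives $\frac d2\mathbb P(\mathcal E)\le C\epsilon^2/K+e^{-d/2}$, which is the required bound on $\mathbb P(\mathcal E)$.

The second inequality of (2.3) gives $\mathrm{KL}(\mathcal L(\hat Y_N)|\nu^Y)\le C\epsilon^2/K$. Let $X'$ have conditional law $\nu_{\hat Y_N}$. By data processing and (2.1),
$$
\mathcal W_2^2(\mathcal L(X'),\nu)\le\frac{C\epsilon^2}{\theta K}\le\frac{C\bar\epsilon^2}K.
$$

*The last stage.* It remains to show that, given $\hat Y_N=y$ with $|y|\le r_0$, the law of $\hat Z$ is within $C\bar\epsilon/\sqrt K$ of $\nu_y$. In integration mode this is Proposition 4.1.

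In sampling mode, the stored vector at the start of the further pass is within $w+\rho$ of $\nu_y$ in $\mathcal W_2$. Couple it optimally with $\tilde z\sim\nu_y$. Perform an exact Gibbs pass on $\tilde z$, coupling the draws optimally at each step.

Let $D$ be the $L^2$-distance between $\hat Z$ and the final value of $\tilde z$. By (2.7), the two current vectors stay within $w+\rho+\bar\epsilon+D$ in $L^2$ throughout the pass. By (4.1) and (6.1),
$$
D\le\sqrt K\,\big(\eta+2\theta(w+\rho+\bar\epsilon+D)\big).
$$
Since $\theta=K^{-6}$ and $\rho\le K^8\epsilon$, it follows that $D\le CK^{5/2}\epsilon\le C\bar\epsilon/\sqrt K$. ∎

### 7.2 Proof of Proposition 4.3

*Coarse blocks.* Call a block *coarse* if it has not yet been passed through $P_\Lambda$. For such a block the algorithm stores $y_i$, $x_i$, and possibly one converted emitted block.

A ball of radius $r$ in $\mathbb R^m$ contains at most $(C+Cr/\sqrt m)^m$ integer points. So there are at most $(C\sqrt K/\theta)^m$ choices of $y_i$, and then at most $(C\sqrt K/\delta)^m$ choices of $x_i$. Given $x_i$, the converted block has at most $(C\sqrt{\log d})^m\le(CK^{1/4})^m$ values. Unless the run has stopped early, each coarse block therefore has at most $H^m$ states, where
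$$
H:=K^{15/2}/\delta.
$$
An early stop has probability at most $\mathbb P(\mathcal E)+\iota$. This proves the claim in integration mode.

In sampling mode, (2.6) and (2.7) give
$$
Hv\sqrt\theta\le CK^{-1/2}\le1. \tag{7.1}
$$

*A typical set.* Define
$$
\mathcal G=\{x:\ |x|\le r_1,\ -\log\nu(x)\le\mathcal H(\nu)+\beta d\}.
$$
By (2.5), $W\circ\Pi$ is $C\sqrt{\theta d}$-Lipschitz. By (2.1), it exceeds its $\nu$-mean by $\beta d/2$ with probability at most $e^{-cd}$. It equals $W$ outside a set of measure at most $e^{-d}$, and the two means differ negligibly. Since $-\log\nu-\mathcal H(\nu)=W-\mathbb E_\nu W$, the measure $\nu(\mathcal G^c)$ is negligible.

Proposition 4.2 and Markov's inequality now give
$$
\mathbb P\Big(\mathrm{dist}(\hat Z,\mathcal G)>\beta\sqrt{d/\theta}\Big)\le\frac{C\epsilon^2}{Kd}. \tag{7.2}
$$
Let $\mathcal G^+$ be the closed $2\beta\sqrt{d/\theta}$-neighborhood of $\mathcal G$. Taylor's formula and (2.5) show that
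$$
\nu(x)\ge e^{-\mathcal H(\nu)-C_4\beta d}\qquad\text{for }x\in\mathcal G^+. \tag{7.3}
$$
Voronoi cells of $\Lambda$ have diameter at most $2\bar\epsilon\le\beta\sqrt{d/\theta}$. Outside the event in (7.2), the whole cell of $P_\Lambda\hat Z$ therefore lies in $\mathcal G^+$.

*Counting partly converted states.* Suppose that the first $d_1$ coordinates have been passed through $P_\Lambda$, and put $d_2=d-d_1$. For $(a,a')\in\mathcal G^+\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$, smoothness gives
$$
\int\nu(a,a'+u)\,\mathrm du\ge\nu(a,a')\int e^{-\langle\nabla_{a'}W(a,a'),u\rangle-\theta|u|^2/2}\,\mathrm du\ge\nu(a,a')\,\theta^{-d_2/2}.
$$
The left side is a probability density in $a$. By (7.3), the projection of $\mathcal G^+$ on $\mathbb R^{d_1}$ has volume at most $e^{\mathcal H(\nu)+C_4\beta d}\theta^{d_2/2}$. For $d_1=0$, the same inequality shows that this number is at least $1$.

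Let $\mathcal S_t$ consist of the states whose coarse blocks are among those counted above, and whose first $d_1$ coordinates have their cell inside this projection. These cells have disjoint interiors and volume $v^{d_1}$. By (7.1), (2.7) and (1.2),
$$
\begin{aligned}
|\mathcal S_t|&\le e^{\mathcal H(\nu)+C_4\beta d}\,\theta^{d_2/2}v^{-d_1}H^{d_2}\\
&=e^{\mathcal H(\nu)+C_4\beta d}\,v^{-d}(Hv\sqrt\theta)^{d_2}\le2^{R(\epsilon)}e^{(C_4+2)\beta d}.
\end{aligned}
$$
This is the claimed bound, with $C_5=2(C_4+2)$.

The fresh-bit run can be coupled to agree with the ideal run, without an early stop, except with probability $\mathbb P(\mathcal E)+\iota$. Together with (7.2), this gives $p_0\le C\epsilon^2/(Kd)$. ∎

## 8 Conclusion

Under a Lipschitz gradient and a log-Sobolev inequality, an entire Langevin run needs asymptotically no more random bits than one Gaussian vector at the output accuracy. For small $\epsilon$, the count is optimal for each target up to $o(1)$ bits per coordinate. For a single smooth expectation, the coefficient of $\log(1/\epsilon)$ is halved and the term $\frac d2\log_2d$ remains.

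The results are asymptotic, and the logarithmic factors in the gradient count are large. Two questions remain open.

- Can an excess of $o(d)$ bits be attained whenever $\epsilon\to0$? We prove it only below an inverse polylogarithm of $d$.
- Can optimal randomness be combined with $d^{o(1)}$ gradients? By Theorem 5.1, it suffices to have a subpolynomial sampler that satisfies Condition 2.1. The samplers of [9, 20] are stated with real random variables, and we have not verified this condition for them.
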